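\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}

\title{Infinite Width Models That Beat Kernels:\\ Why the Optimizer Is Worth a Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide network in the neural tangent regime does not learn features. Under SGD it is a kernel machine, and needs about $d^k$ examples to learn a degree $k$ function of a few unknown directions in $\R^d$. We determine how much of this cost a matrix optimizer can remove. We give a one-pass optimizer under which an ordinary ReLU network keeps its features frozen, has an infinite width limit computable in polynomial time, and needs only $O(d^{\lceil k/2\rceil}\log d)$ examples. This is optimal up to the logarithm, at every depth, among all optimizers that commute with rotations of the weight matrices. That class includes Muon, Shampoo and K-FAC. One-pass ADAM with batch size one still needs $d^{k-o(1)}$ examples. Our frozen model learns parities of even order in an unknown basis at the sample exponent believed optimal for any efficient learner. Two frozen models joined by a single scalar do the same for every single-index task whose generative exponent is one or even.
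\end{abstract}

\section{Introduction}

Neural Tangent Kernels (NTKs) \cite{ntk} describe infinitely wide networks in closed form, but they often need far more data than finite networks. The blame usually falls on their features, which stay at their initial values \cite{yanghu}. Sernau \cite{sernau} argues that part of it belongs to the optimizer. That paper builds an infinite width limit for ADAM*, a variant of ADAM \cite{adam}, and suggests that at infinite width a frozen model trained with either one will catch up with an unfrozen model.

So how much of feature learning can an optimizer replace?

There is a standard way to make this quantitative. Let the inputs lie on a sphere in $\R^d$, and let the label depend on a few unknown directions. With between $d^a$ and $d^{a+1}$ examples, a kernel machine learns the target up to polynomial degree $a$ and no further \cite{gmmm,hsu}. This barrier is a central piece of evidence that feature learning matters. But it relies on the predictor having one term per training example, and that is a property of SGD. Frozen features alone do not force it.

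We locate the barrier for \emph{matrix optimizers}, which treat each weight matrix as a linear map with no preferred coordinates. Their frozen limits have one term per \emph{pair} of examples. Our main result, Theorem~\ref{main}, is that the best of them learns exactly twice the degree that a kernel machine does.

\begin{center}
\begin{tabular}{lcc}
\toprule
Training rule for the frozen network & Degree learned & Examples for degree $k$\\
\midrule
Best kernel machine \cite{gmmm,hsu} & $a$ & $d^{k+o(1)}$\\
One-pass ADAM or ADAM* (Theorem~\ref{adamthm}) & at most $a$ & at least $d^{k-o(1)}$\\
Best matrix optimizer (Theorem~\ref{main}) & $2a$ & $d^{\lceil k/2\rceil}$, up to $\log d$\\
\bottomrule
\end{tabular}
\end{center}

The optimizer that attains the last row uses batch size one, makes one pass, and has a guarantee for every data distribution (Theorem~\ref{oracle}). On some tasks the square root it saves is all that any efficient learner is believed able to save. On others feature learning saves more, and for single-index tasks we recover the difference with a second frozen model (Theorem~\ref{stack}).

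The closest earlier result is due to Chen et al.~\cite{chen}, building on \cite{bailee}. They reach the exponent $\lceil k/2\rceil$ for low-rank polynomials by leaving the tangent regime: they train a \emph{quadratic} Taylor model on top of random features. We borrow their ideas of whitening the features and splitting a monomial into two halves. We show that the linearized network already contains both halves, one in its forward pass and one in its backward pass, and that no matrix optimizer can extract more. Sparse weights on infinitely many fixed neurons also escape the kernel barrier, but no efficient way to fit them is known \cite{bach}. The tools we take from online matrix learning are credited where they appear.

\section{Notation: A Frozen Model with Two Kernels}

In the tangent regime a network is linear in the change of its weights. Let $M$ be the change in one weight matrix. Let $g(x)$ be the input to that matrix, and $b(x)$ the gradient of the scalar network output with respect to the matrix's output. Both are frozen at initialization. After subtracting the initial function, the model is
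\begin{equation}\label{model}
f_M(x)=\langle b(x),M g(x)\rangle .
\end{equation}
At infinite width $g(x)$ and $b(x)$ lie in separable Hilbert spaces. We scale them to have length at most one. They define a forward kernel and a backward kernel,
\[
\Sigma(x,x')=\langle g(x),g(x')\rangle,\qquad \Pi(x,x')=\langle b(x),b(x')\rangle,
\]
and the NTK is the product $\Theta=\Sigma\Pi$. If several matrices are trained, the model is a sum of terms like \eqref{model}.

For a loss $L$ we write $\risk(f)=\E L(f(x),y)$. We write $\|\cdot\|_p$ for $L^p$ norms under the data distribution, and $\|\cdot\|_K$ for the reproducing kernel norm of a kernel $K$.

\subsection{A concrete network}

For $|x|=\sqrt d$, append a bias coordinate to get the unit vector $\bar x=(x/\sqrt d,1)/\sqrt2$. Let $\sigma$ be the ReLU, let $W_1,W_2$ have independent standard normal entries, and let $\xi$ be a vector of $H$ random signs. Our running example has two hidden layers of width $H$:
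\begin{equation}\label{net}
g(x)=\sqrt{2/H}\,\sigma(W_1\bar x),\qquad F_M(x)=\sqrt{2/H}\;\xi^\top\sigma\big((W_2+M)g(x)\big).
\end{equation}
Its output is $F_M-F_0$, and we train only $M$. As $H\to\infty$ the kernels converge to $\Sigma=k_1(\bar x\cdot\bar x')$ and $\Pi=k_0(\Sigma)$, where \cite{chosaul}
\[
k_0(t)=\tfrac12+\tfrac1\pi\arcsin t,\qquad k_1(t)=\tfrac1\pi+\int_0^t k_0 .
\]
Each kernel therefore has the form $K=\sum_J c_J(\bar x\cdot\bar x')^J$, with $c_J\ge0$, $\sum_J c_J=1$, and infinitely many $c_J$ positive. It follows that
\begin{equation}\label{monomial}
\Big\|\prod_{i=1}^j (w_i\cdot\bar x)\Big\|_K\le C_j\prod_{i=1}^j|w_i|,
\end{equation}
with $C_j$ independent of $d$. To see this, choose $J\ge j$ with $c_J>0$, pad the product to degree $J$ with the bias coordinate, and use the features $\sqrt{c_J}\,\bar x^{\otimes J}$.

\subsection{Tasks with a few relevant directions}

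In a \emph{multi-index task}, $x$ is uniform on the sphere of radius $\sqrt d$. The label depends on $x$ only through $z=Ux$, where $U$ is an unknown, uniformly random $r\times d$ matrix with orthonormal rows. The number $r$ and the law of $y$ given $z$ stay fixed as $d\to\infty$. We assume $\E|y|^3<\infty$ when $z$ is standard Gaussian. The case $r=1$ is a \emph{single-index task}.

Put $\varphi(z)=\E[y\mid z]$ and $f^*(x)=\varphi(Ux)$. Let $\varphi_j$ be the best approximation to $\varphi$ by a polynomial of degree at most $j$ under the Gaussian measure, and let
\[
\tau_j=\E_{z\sim N(0,I_r)}\big(\varphi(z)-\varphi_j(z)\big)^2 .
\]
The kernel barrier says that $n=o(d^{a+1})$ examples leave a squared error of at least $\tau_a$ in the limit. Constants below may depend on the task and on $a$, but never on $d$ or $n$. We write $o_P(1)$ for a quantity that tends to zero in probability.

\section{A Tangent Limit for Matrix Optimizers}

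The gradient of the loss on example $i$ is a multiple of $b(x_i)g(x_i)^\top$. SGD adds these up, so its predictor has the form $\sum_i c_i\Theta(x,x_i)$. An optimizer that multiplies gradients together can pair the backward vector of one example with the forward vector of another.

\begin{defn}[Matrix optimizer]
A matrix optimizer is a rule that maps $(g(x_i),b(x_i),y_i)_{i\le n}$ to $M$ and commutes with orthogonal changes of basis: replacing $g,b$ by $Og,O'b$ replaces $M$ by $O'MO^\top$. With several layers, the rule may use all of them, and must have this property in each layer separately.
\end{defn}

This covers SGD with momentum, K-FAC \cite{kfac}, Shampoo \cite{shampoo} and Muon \cite{muon}. It allows any loss, batch size, step sizes and number of passes. The following representer theorem is due in substance to Warmuth, Kot\l{}owski and Zhou \cite{wkz}; see also \cite{abev}.

\begin{prop}\label{pairs}
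A frozen model with $D$ weight matrices, trained by a matrix optimizer, has the form
\begin{equation}\label{pairform}
f(x)=\sum_{l=1}^D\sum_{i,j=1}^n C^l_{ij}\,\Pi^l(x,x_i)\,\Sigma^l(x,x_j),
\end{equation}
where the coefficients depend on the data only through the labels and the Gram matrices of the kernels.
\end{prop}
\begin{proof}
Fix a layer and let $P$ project onto the span of the $g(x_j)$. The reflection $2P-I$ fixes the data, so $M=M(2P-I)$, which means $M=MP$. The same argument on the other side gives $M=\sum_{ij}C_{ij}b(x_i)g(x_j)^\top$. Two families of vectors with the same Gram matrix differ by an orthogonal map, so the same $C$ serves for both.
\end{proof}

This already limits what the optimizer can gain. The function \eqref{pairform} lies in a space of dimension at most $Dn^2$ that does not depend on the labels. By Bessel's inequality, as in \cite{hsu}, its average squared error over any $N$ orthonormal targets is at least $1-Dn^2/N$. Where a kernel machine needs order $N$ examples, a matrix optimizer needs order $\sqrt{N/D}$. Next we show that such a square root can be achieved.

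\section{Infinite Width Learning with SINH}

Muon flattens the singular values of its gradient buffer. We do the opposite: we whiten each side of the gradient, accumulate, and then amplify the large singular values.

\begin{defn}[SINH]\label{sinh}
Fix a damping $\lambda\in(0,1]$ and a radius $R$, and put $\varepsilon=\sqrt{\log(2n)/(\lambda n)}$. From $n$ unlabeled inputs $x'_i$, form
\[
A=\lambda I+\frac1n\sum_i g(x'_i)g(x'_i)^\top,\qquad B=\lambda I+\frac1n\sum_i b(x'_i)b(x'_i)^\top,
\]
and let $\tilde g=A^{-1/2}g$ and $\tilde b=B^{-1/2}b$. Start from $Z_1=0$. At step $t=1,\dots,n$, take a singular value decomposition $Z_t=\sum_j s_jp_jq_j^\top$ and a fresh example $(x_t,y_t)$, and set
\begin{align*}
\tilde M_t&=R\,\frac{\sum_j\sinh(s_j)\,p_jq_j^\top}{n+\sum_j(\cosh s_j-1)},\qquad M_t=B^{-1/2}\tilde M_tA^{-1/2},\\
Z_{t+1}&=Z_t-\lambda\varepsilon\,\hat\rho_t\,\tilde b(x_t)\tilde g(x_t)^\top .
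\end{align*}
Here $\hat\rho_t$ is the loss derivative $\rho_t=L'(f_{M_t}(x_t),y_t)$, clipped to $[-1/\varepsilon,1/\varepsilon]$. The output is $\bar f=f_{\bar M}$, where $\bar M=\frac1n\sum_tM_t$.
\end{defn}

The whitening is that of K-FAC, and plays the role of the smoothed weights in matrix completion \cite{foygel}. The nonlinearity is a form of matrix exponentiated gradient \cite{tsuda,ghai}, normalized so that the width does not appear. Our analysis adapts the local norm argument of \cite{hks}.

SINH is a matrix optimizer on $2n$ inputs, and it only ever acts on the spans of their features. To run it at infinite width, choose vectors in $\R^{2n}$ with the two given Gram matrices and run it on those. This produces the coefficients in \eqref{pairform} after $n$ singular value decompositions of size at most $2n$. The result is the limit of training the actual network.

\begin{prop}\label{finite}
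Fix the data, a test input, and a continuously differentiable loss. Train the network \eqref{net} by SINH, using its actual outputs and backward vectors. As $H\to\infty$, its prediction converges in probability to $\bar f(x)$. At each input, its hidden activations change by $O_P(H^{-1/2})$ in root mean square.
\end{prop}

So there is no feature learning, and the NTK does not move. What changes is the set of functions that are cheap to learn. For $u$ in the space of $\Pi$ and $v$ in the space of $\Sigma$, put
\[
\|u\|_\lambda^2=\|u\|_2^2+\lambda\|u\|_\Pi^2,\qquad \|v\|_\lambda^2=\|v\|_2^2+\lambda\|v\|_\Sigma^2 .
\]
We say that $h$ has \emph{cost at most $c$} if it is a finite sum $\sum_s u_sv_s$ with $\sum_s\|u_s\|_\lambda\|v_s\|_\lambda\le c$.

\begin{thm}\label{oracle}
Consider any frozen model \eqref{model} and any data distribution, and suppose $\varepsilon\le1/6$. With probability at least $1-1/n$ over the unlabeled inputs, the following hold for every $h$ of cost at most $2R/3$. Expectations are over the labeled examples.
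\begin{enumerate}
\item[(a)] If $L$ is convex and $1$-Lipschitz in the prediction, then
\[
\E\risk(\bar f)\le\risk(h)+3R\sqrt{\frac{\log(2n)}{\lambda n}} .
\]
\item[(b)] Let $L=\frac12(f-y)^2$. Suppose $\|u\|_6\le\kappa\|u\|_\lambda$ in both kernel spaces, with $\kappa\ge1$. Then
\[
\E\risk(\bar f)\le\risk(h)+R\varepsilon\Big(1+3\kappa^2\big(\|y\|_3+2R\kappa^2\big)^2\Big).
\]
\end{enumerate}
\end{thm}

Here is where the square root comes from. Suppose $u$ and $v$ have unit $L^2$ norm and squared kernel norm $N$. The squared NTK norm of $uv$ can be as large as $N^2$. But with $\lambda=1/N$ its cost is at most $2$, and SINH learns it from order $N\log N$ examples.

\begin{cor}\label{junta}
Let $x$ have any distribution on $\{\pm1\}^d$, and let $y\in\{\pm1\}$ be any function of $k$ coordinates. The frozen limit of \eqref{net}, trained by SINH, reaches expected classification error $\delta$ from $O_k(d^{\lceil k/2\rceil}\delta^{-2}\log(d/\delta))$ examples.
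\end{cor}
\begin{proof}
Take $a=\lceil k/2\rceil$ and $\lambda=d^{-a}$. The target is a sum of at most $2^k$ monomials with coefficients in $[-1,1]$. Each is a product of two monomials of degree at most $a$, and these have $\|\cdot\|_\lambda=O_k(1)$ by \eqref{monomial}. Apply part (a) to the Huber loss, which charges at least $1/2$ for a wrong sign.
\end{proof}

For comparison, the guarantee of \cite{kou} for uniform $k$-sparse parities, with a small two-layer network that does learn features, is $\tilde O(d^{k-1})$ examples.

\section{The Optimizer Doubles the Degree}

We can now state the main result. Its lower bound is sharper than the count of $Dn^2$ dimensions: it does not depend on depth, and it gains a factor $\sqrt d$ for odd degrees.

\begin{thm}\label{main}
Fix a multi-index task and an integer $a\ge0$, and let $n=o(d^{a+1})$.
\begin{enumerate}
\item[(a)] Take a frozen model of any depth whose kernels depend only on $x\cdot x'$, as in any fully connected network with Gaussian first-layer weights. Under any matrix optimizer, its predictor satisfies
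\[
\|f-f^*\|_2^2\ge\tau_{2a}-o_P(1).
\]
\item[(b)] Suppose also that $a\ge1$ and $n/(d^a\log d)\to\infty$. Train the frozen limit of \eqref{net} by SINH with the square loss, $\lambda=d^{-a}$, and any large enough constant $R$. Then
\[
\|\bar f-\varphi_{2a}(U\,\cdot)\|_2=o_P(1),\qquad \|\bar f-f^*\|_2^2=\tau_{2a}+o_P(1).
\]
\end{enumerate}
\end{thm}

The idea behind (a) is the pigeonhole principle. Each term of \eqref{pairform} sees $x$ through two training inputs, so its degree $k$ part is built from the monomials $(x\cdot x_i)^{m}(x\cdot x_j)^{k-m}$. When $k>2a$, one of the exponents is at least $a+1$. The $n$ powers $(x\cdot x_i)^{a+1}$ span a vanishing fraction of the polynomials of their degree, and no choice of coefficients can repair that.

If $\varphi$ is a polynomial of degree $k$, part (a) shows that small constant error takes $\Omega(d^{\lceil k/2\rceil})$ examples. The bound \eqref{upper} in the proof of (b) shows that $O(d^{\lceil k/2\rceil}\log d)$ suffice. The theorem also solves some tasks that are not polynomial.

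\begin{cor}\label{parity}
Let $y=\operatorname{sign}(z_1\cdots z_k)$ be a parity in an unknown basis, and let $a=\lceil k/2\rceil$. Under the conditions of Theorem~\ref{main}(b), the classification error of $\operatorname{sign}\bar f$ is $o_P(1)$.
\end{cor}
\begin{proof}
Every Hermite term of $\varphi$ has odd degree in each variable. Since $k\le 2a<k+2$, we get $\varphi_{2a}=(2/\pi)^{k/2}z_1\cdots z_k$. This has the sign of $y$, and its limiting distribution has no atom at zero.
\end{proof}

\section{ADAM Stays Behind the Kernel Barrier}

ADAM is not a matrix optimizer. Its frozen limit is nonlinear in the gradients and is not a kernel machine \cite{yanglittwin}, so neither barrier applies to it directly. We treat it in the setting of \cite{sernau}, with batch size one and a single pass.

Index the entries of the matrix by a random variable $\omega$, so that
\begin{equation}\label{entrywise}
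f(x)=\E_\omega\big[b_\omega(x)g_\omega(x)\hat M_\omega\big].
\end{equation}
Here $g_\omega$ and $b_\omega$ are independent random functions. We assume that their laws are invariant under orthogonal maps of the input, and that they have second moment one and bounded fourth moments. For \eqref{net}, $g_\omega$ is a scaled random ReLU and $b_\omega$ is a signed, scaled threshold of a Gaussian process with covariance $\Sigma$. Taking $b_\omega=1$ gives last-layer training.

The gradient at step $t$ is $J_t=\rho_tb_\omega(x_t)g_\omega(x_t)$, where $\rho_t$ is the derivative of the square loss. Starting from zero, ADAM adds $-\alpha_t m_t/(\sqrt{v_t}+\epsilon_0)$ to $\hat M_\omega$. Here $m_t$ and $v_t$ are the bias-corrected moving averages of $J_t$ and $J_t^2$, with decay rates $\beta_1$ and $\beta_2$. ADAM* replaces $J_t^2$ by its average over the forward feature, $\rho_t^2b_\omega(x_t)^2$. We include the usual offset $\epsilon_0$ in both.

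\begin{thm}\label{adamthm}
Fix a multi-index task, constants $c,\eta>0$, and $\beta_1^2<\beta_2<1$. Train \eqref{entrywise} by ADAM or ADAM* on $n\le d^{a+1-\eta}$ examples, with $\epsilon_0\ge d^{-c}$ and any step sizes $|\alpha_t|\le d^c$. The step sizes may depend on all the data. Then $\|f-f^*\|_2^2\ge\tau_a-o_P(1)$.
\end{thm}

The reason is that ADAM forgets. It can combine an example nonlinearly only with the $O(\log d)$ examples just before it, while SINH combines every pair. So ADAM may well improve on SGD, as observed in \cite{sernau}, but in this setting it cannot improve the exponent.

\section{What Is Left for Feature Learning}

Theorem~\ref{main} separates two kinds of task. We compare it with results for Gaussian inputs, the usual counterpart of the sphere. None of them is used in our proofs.

For parities in an unknown basis, low-degree lower bounds indicate that every efficient learner needs about $d^{k/2}$ examples \cite{leap}. For even $k$, Corollary~\ref{parity} reaches this exponent with frozen features. On such tasks the optimizer accounts for the whole gap in the exponent.

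On the other hand, two-layer networks that learn features can fit any polynomial single-index task from $\tilde O(d)$ examples \cite{losw}. They find the direction from a low-degree signal and reuse it for the higher degrees. By Theorem~\ref{main}(a), no matrix optimizer lets a frozen network do this once $k\ge3$.

Very little is needed to restore this reuse. The experiments of \cite{sernau} stack frozen blocks, each reading the outputs of earlier ones, and two such blocks are enough. Call the first block's output $f_1$. Let the second be a copy of \eqref{net} that receives one extra number, through the input
\[
\bar x=\big(x/\sqrt d,\;1,\;\cos\theta,\;\sin\theta\big)/\sqrt3,\qquad \theta=\arctan f_1(x).
\]

\begin{thm}\label{stack}
Fix a single-index task and a bounded function $T$ such that $\E[T(y)\mid z]$ has a nonzero Hermite coefficient of degree $k\ge1$. Let $a=\lceil k/2\rceil$, and train the first block on the labels $T(y)$ as in Theorem~\ref{main}(b). Train the second on $n$ fresh examples by SINH, with $\lambda=d^{-a}$ and a convex $1$-Lipschitz loss. For any Gaussian-integrable $\psi$ and any $\delta>0$, if the second radius is a large enough constant, then with probability tending to one
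\[
\E\risk(\bar f_2)\le\risk\big(\psi(U\,\cdot)\big)+\delta .
\]
The expectation is over the second block's labeled examples.
\end{thm}

The smallest $k$ obtainable by transforming the labels is the \emph{generative exponent} of the task. Efficient statistical query and low-degree algorithms need about $d^{k/2}$ examples \cite{genexp}, and order $d$ are needed in any case. Two frozen blocks therefore attain the optimal exponent when $k$ is one or even. For other $k$ they are off by a factor $\sqrt d$.

We have not tested SINH empirically, and its running time is polynomial but large. Our lower bounds do not cover every coordinatewise rule; in particular they say nothing about ADAM with large batches or many passes. We also do not know whether Theorem~\ref{stack} has an analogue for all multi-index tasks.

\begin{thebibliography}{99}\small
\bibitem{abev} J. Abernethy, F. Bach, T. Evgeniou and J.-P. Vert. A new approach to collaborative filtering: operator estimation with spectral regularization. \emph{JMLR}, 2009.
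\bibitem{aw} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 2002.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
\bibitem{bailee} Y. Bai and J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. \emph{ICLR}, 2020.
\bibitem{beckner} W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS}, 1992.
\bibitem{chen} M. Chen, Y. Bai, J. D. Lee, T. Zhao, H. Wang, C. Xiong and R. Socher. Towards understanding hierarchical learning: benefits of neural representations. \emph{NeurIPS}, 2020.
\bibitem{chosaul} Y. Cho and L. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{leap} A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint, 2025.
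\bibitem{genexp} A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem{foygel} R. Foygel, R. Salakhutdinov, O. Shamir and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. \emph{NeurIPS}, 2011.
\bibitem{ghai} U. Ghai, E. Hazan and Y. Singer. Exponentiated gradient meets gradient descent. \emph{ALT}, 2020.
\bibitem{gmmm} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 2021.
\bibitem{shampoo} V. Gupta, T. Koren and Y. Singer. Shampoo: preconditioned stochastic tensor optimization. \emph{ICML}, 2018.
\bibitem{hks} E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. \emph{COLT}, 2012.
\bibitem{hsu} D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346.
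\bibitem{ntk} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{muon} K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{adam} D. Kingma and J. Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{kou} Y. Kou, Z. Chen, Q. Gu and S. Kakade. Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. arXiv:2404.12376.
\bibitem{losw} J. D. Lee, K. Oko, T. Suzuki and D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. \emph{NeurIPS}, 2024.
\bibitem{kfac} J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. \emph{ICML}, 2015.
\bibitem{sernau} L. Sernau. Infinite width models that work: why feature learning doesn't matter as much as you think. arXiv:2406.18800.
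\bibitem{tsuda} K. Tsuda, G. R\"atsch and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 2005.
\bibitem{wkz} M. Warmuth, W. Kot\l{}owski and S. Zhou. Kernelization of matrix updates, when and how? \emph{Theoret. Comput. Sci.}, 2014.
\bibitem{yanghu} G. Yang and E. Hu. Tensor programs IV: feature learning in infinite-width neural networks. \emph{ICML}, 2021.
\bibitem{yanglittwin} G. Yang and E. Littwin. Tensor programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814.
\end{thebibliography}

\appendix
\section{Appendix}

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the sum of the singular values. We use the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric matrices, and the bound $e^Y\preceq I+Y+Y^2$ for $\|Y\|\le1$. Since $Z_t$ has rank at most $n$ and $\sinh\le\cosh$, SINH always satisfies
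\begin{equation}\label{nuclear}
\|\tilde M_t\|_*\le R .
\end{equation}

\subsection{The guarantee for SINH}

\begin{proof}[Proof of Theorem~\ref{oracle}]
\emph{Step 1: whitening.} Let $G=\E\,gg^\top$. We claim that with probability at least $1-1/(2n)$,
\begin{equation}\label{white}
\tfrac12(G+\lambda I)\preceq A\preceq\tfrac32(G+\lambda I).
\end{equation}
We use the method of \cite{aw}, arranged so that the dimension does not enter. Put $w_i=(G+\lambda I)^{-1/2}g(x_i')$, $G'=\E w_iw_i^\top$, $X_i=w_iw_i^\top-G'$ and $S_j=X_1+\dots+X_j$. Then \eqref{white} says that $\|S_n\|\le n/2$. We have $|w_i|^2\le1/\lambda$, and so
\[
G'\preceq I,\qquad \tr G'\le1/\lambda,\qquad \|X_i\|\le1/\lambda,\qquad \E X_i^2\preceq G'/\lambda .
\]
These bounds survive projecting the $w_i$ onto a subspace. Along an increasing sequence of finite-dimensional subspaces with dense union, the norm of the projected sum increases to $\|S_n\|$. So we may assume that the dimension is finite.

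The bounds give $\E e^{\pm\lambda X_i/4}\preceq I+\lambda G'/16$. Let $T_j=\E\tr(\cosh(\lambda S_j/4)-I)$. Applying Golden--Thompson with both signs,
\[
T_{j+1}\le T_j+\frac\lambda{16}\E\tr\big(\cosh(\lambda S_j/4)\,G'\big)\le T_j+\frac\lambda{16}\Big(T_j+\frac1\lambda\Big).
\]
Hence $\E\cosh(\lambda\|S_n\|/4)\le T_n+1/\lambda\le e^{\lambda n/16}/\lambda$. By Markov's inequality,
\[
\Pr(\|S_n\|>n/2)\le\frac2\lambda e^{-\lambda n/16}\le\frac1{2n},
\]
because $\varepsilon\le1/6$ implies $\lambda n\ge36\log(2n)\ge1$. This proves the claim.

From now on, condition on \eqref{white} and its counterpart for $B$. The lower bound in \eqref{white} shows that for unit vectors $p,q$,
\begin{equation}\label{unit}
\|\langle p,\tilde b\rangle\|_\lambda^2\le2,\qquad \|\langle q,\tilde g\rangle\|_\lambda^2\le2 .
\end{equation}
The upper bound shows that every $v$ in the space of $\Sigma$ equals $\langle q,\tilde g\rangle$ for some $q$ with $|q|^2\le\frac32\|v\|_\lambda^2$, and likewise for $\Pi$. Therefore $h=\langle\tilde b,M^*\tilde g\rangle$ for some $M^*$ with $\|M^*\|_*\le R$.

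\emph{Step 2: a potential.} For $Z=\sum_js_jp_jq_j^\top$, let
\[
\Psi(Z)=n+\sum_j(\cosh s_j-1),\qquad \mathcal D(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.
\]
Work in the finite-dimensional spans of the whitened training features. There $\Psi(Z)=n+\frac12\tr(e^{\mathcal D(Z)}-I)$. The upper right block of $e^{\mathcal D(Z)}$ is $\sum_j\sinh(s_j)p_jq_j^\top$. Its diagonal blocks are $I+\sum_j(\cosh s_j-1)p_jp_j^\top$ and $I+\sum_j(\cosh s_j-1)q_jq_j^\top$.

Let $\Delta=Z_{t+1}-Z_t$ and $f_t=f_{M_t}$. Since $|\tilde b|^2,|\tilde g|^2\le1/\lambda$ and $|\hat\rho_t|\le1/\varepsilon$, we have $\|\Delta\|\le1$. Also
\[
\mathcal D(\Delta)^2\preceq\lambda\varepsilon^2\hat\rho_t^2\begin{pmatrix}\tilde b\tilde b^\top&0\\0&\tilde g\tilde g^\top\end{pmatrix},
\]
with the features evaluated at $x_t$. Golden--Thompson gives
\begin{align*}
\Psi(Z_{t+1})&\le\Psi(Z_t)+\tfrac12\tr\Big(e^{\mathcal D(Z_t)}\big(\mathcal D(\Delta)+\mathcal D(\Delta)^2\big)\Big)\\
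&\le\Psi(Z_t)\Big(1-\frac{\lambda\varepsilon}{R}\hat\rho_tf_t(x_t)+\lambda\varepsilon^2\hat\rho_t^2Q_t(x_t)\Big),
\end{align*}
where, using $\frac12(|\tilde b|^2+|\tilde g|^2)\le1/\lambda\le n$, we may take
\[
Q_t(x)=\frac{n+\frac12\sum_j(\cosh s_j-1)\big(\langle p_j,\tilde b(x)\rangle^2+\langle q_j,\tilde g(x)\rangle^2\big)}{\Psi(Z_t)} .
\]
The function $Q_t$ is determined before example $t$ is drawn. It is a convex combination of the constant $1$ and squares of functions covered by \eqref{unit}.

We have $\Psi(Z_1)=n$, and
\[
\log\big(2\Psi(Z_{n+1})\big)\ge\|Z_{n+1}\|\ge\frac{\langle Z_{n+1},M^*\rangle}R=-\frac{\lambda\varepsilon}R\sum_t\hat\rho_th(x_t).
\]
Take logarithms in the one-step bound, use $\log(1+s)\le s$, and sum over $t$. Since $\log(2n)=\lambda n\varepsilon^2$, we obtain
\begin{equation}\label{regret}
\frac1n\sum_t\hat\rho_t\big(f_t(x_t)-h(x_t)\big)\le R\varepsilon\Big(1+\frac1n\sum_t\hat\rho_t^2Q_t(x_t)\Big).
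\end{equation}

\emph{Step 3: risk.} Example $t$ is independent of $f_t$. So by convexity,
\[
\E\risk(\bar f)-\risk(h)\le\frac1n\sum_t\E\big[\rho_t\big(f_t(x_t)-h(x_t)\big)\big].
\]
In case (a), $|\rho_t|\le1$ and there is no clipping. By \eqref{unit}, $\E Q_t(x_t)\le2$, and \eqref{regret} gives the bound $3R\varepsilon$.

In case (b), condition on the examples before $t$. The moment assumption, \eqref{nuclear}, \eqref{unit} and H\"older's inequality give
\[
\|Q_t\|_3\le2\kappa^2,\qquad \|f_t\|_3,\ \|h\|_3\le2R\kappa^2,\qquad \|\rho_t\|_3\le Y:=\|y\|_3+2R\kappa^2 .
\]
Thus $\E[\hat\rho_t^2Q_t(x_t)]\le2\kappa^2Y^2$. Clipping changes $\rho_t$ by $(|\rho_t|-1/\varepsilon)_+\le\varepsilon\rho_t^2/4$. So it changes $\E[\rho_t(f_t-h)]$ by at most $\frac\varepsilon4Y^2\cdot4R\kappa^2$. Adding this to \eqref{regret} gives $R\varepsilon(1+3\kappa^2Y^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{finite}]
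The backward vector of the finite network at weights $M$ is
\[
b_M(x)=\sqrt{2/H}\;\xi\odot\mathbf 1[(W_2+M)g(x)>0].
\]
By the law of large numbers, the Gram matrices of $g$ and $b_0$ on the finitely many inputs converge in probability to those of $\Sigma$ and $\Pi$.

By \eqref{nuclear}, all iterates and their average satisfy $\|M\|\le R/\lambda$. The $H$ preactivations of the second layer therefore move by a vector of length at most $R|g(x)|/\lambda$. This proves the claim about activations.

For any $\theta>0$, at most $(R|g(x)|/\lambda\theta)^2$ preactivations move by more than $\theta$. Given $g(x)$, the initial preactivations are independent $N(0,|g(x)|^2)$ variables, so only a fraction $O(\theta)+o_P(1)$ of them lie in $[-\theta,\theta]$. All the others keep their sign. Since $\theta$ is arbitrary,
\[
\sup_{\|M\|\le R/\lambda}|b_M(x)-b_0(x)|=o_P(1).
\]
Uniformly over the same $M$, it follows that
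\[
F_M(x)-F_0(x)=\int_0^1\langle b_{sM}(x),Mg(x)\rangle\,ds=\langle b_0(x),Mg(x)\rangle+o_P(1).
\]
The actual run is thus a run of SINH on \eqref{model} with $o_P(1)$ errors in the features and predictions. Each of its finitely many steps is continuous, because $\tilde M_t$ is computed from a block and the trace of $e^{\mathcal D(Z_t)}$. Representing the features by the columns of the square roots of their Gram matrices, the final prediction is a continuous function of those matrices and of the prediction errors. The result follows.
\end{proof}

\subsection{Counting by degree}

Let $P_k$ be the projection onto spherical harmonics of degree $k$, and define $P_{\le k}$ and $P_{>k}$ in the obvious way. The harmonics of degree $k$ form an irreducible representation of the orthogonal group. Their dimension $N_k$ is nondecreasing in $k$ and is at least $\binom dk$.

\begin{lem}\label{local}
Let $F\in L^2$ be invariant under the orthogonal maps that fix $w_1,\dots,w_m$. Then $P_kF$ is a polynomial of degree at most $k$ in the variables $x\cdot w_i$. It lies in the span of the images under $P_k$ of the monomials of degree exactly $k$ in these variables.
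\end{lem}
\begin{proof}
The polynomial $P_kF$ has the same invariance. Split $x=x_\parallel+x_\perp$ along the span of the $w_i$. An invariant polynomial is a polynomial in $x_\parallel$ and $|x_\perp|^2=d-|x_\parallel|^2$, which gives the first claim. Applying $P_k$ again fixes $P_kF$ and removes all monomials of lower degree.
\end{proof}

For large $d$, the density of $z=Ux$ is proportional to $(1-|z|^2/d)_+^{(d-r-2)/2}$. Its ratio to the Gaussian density is bounded uniformly in $d$ and tends to one pointwise. So expectations of Gaussian-integrable functions of $z$ converge, and $\|y\|_3=O(1)$. By Lemma~\ref{local}, $P_{\le j}f^*$ is the least squares fit of $\varphi$ by polynomials of degree at most $j$ in $z$. The normal equations of this fit converge, and therefore
\begin{equation}\label{gauss}
\|P_{\le j}f^*-\varphi_j(U\,\cdot)\|_2\to0,\qquad \|P_{>j}f^*\|_2^2\to\tau_j .
\end{equation}

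\begin{lem}\label{count}
Fix $j$. For each $k>j$, let $V_k$ be a space of degree $k$ harmonics that depends only on the training inputs. Suppose that $\dim V_k=o(d^k)$ for each fixed $k$, uniformly over the inputs. Then there is a random variable $\zeta$ with $\E\zeta^2\to0$ such that every $f\in L^2$ with $P_kf\in V_k$ for all $k>j$ satisfies
\[
\|f-f^*\|_2^2\ge\|P_{>j}f^*\|_2^2+\tfrac12\|f-P_{\le j}f^*\|_2^2-2\zeta^2 .
\]
\end{lem}
\begin{proof}
Let $\zeta$ be the norm of the projection of $f^*$ onto $\bigoplus_{k>j}V_k$. The inputs are independent of $U$. The second moment operator of $P_kf^*$ over $U$ commutes with the orthogonal group, so by irreducibility it is a multiple of the identity. Hence
\[
\E\zeta^2=\sum_{k>j}\frac{\E\dim V_k}{N_k}\,\|P_kf^*\|_2^2 .
\]
Each term tends to zero. By \eqref{gauss}, the terms with $k>K$ sum to at most $\tau_K+o(1)$. Since $\tau_K\to0$ as $K\to\infty$, we get $\E\zeta^2\to0$.

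Now put $s=\|f-P_{\le j}f^*\|_2$, and note that $\|P_{>j}f\|_2\le s$. Then
\[
\|f-f^*\|_2^2=\|P_{>j}f^*\|_2^2+s^2-2\langle P_{>j}f,f^*\rangle\ge\|P_{>j}f^*\|_2^2+s^2-2s\zeta,
\]
and $2s\zeta\le s^2/2+2\zeta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Each term of \eqref{pairform} is invariant under the orthogonal maps that fix $x_i$ and $x_j$. By Lemma~\ref{local}, $P_kf$ lies in the span of the functions $P_k[(x\cdot x_i)^m(x\cdot x_j)^{k-m}]$. If $k>2a$, one of the exponents is at least $a+1$. So $P_kf$ belongs to
\[
V_k=\operatorname{span}\Big\{P_k\big[(x\cdot x_i)^{a+1}q(x)\big]:\ i\le n,\ q\text{ homogeneous of degree }k-a-1\Big\}.
\]
This space depends only on the inputs, and $\dim V_k\le n\,d^{k-a-1}=o(d^k)$. Lemma~\ref{count} and \eqref{gauss} give
\begin{equation}\label{lower}
\|f-f^*\|_2^2\ge\tau_{2a}-o(1)+\tfrac12\|f-P_{\le2a}f^*\|_2^2-2\zeta^2,
\end{equation}
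which proves (a).

(b) We first check the moment condition of Theorem~\ref{oracle}(b). Let $K$ be either kernel and let $\|u\|_\lambda\le1$, so that $\|u\|_2\le1$ and $\|u\|_K^2\le d^a$. Hypercontractivity on the sphere \cite{beckner} states that $\|q\|_6\le5^{J/2}\|q\|_2$ for polynomials $q$ of degree at most $J$. Hence $\|P_{\le3a}u\|_6\le5^{3a/2}$.

For the remainder $u'=P_{>3a}u$, let $\mu_k$ be the eigenvalue of $K$ on degree $k$. Then $\sum_k\mu_kN_k=K(x,x)=1$ and $\|u\|_K^2=\sum_k\|P_ku\|_2^2/\mu_k$. In particular $\mu_k\le1/N_k$, so
\[
\|u'\|_\infty^2\le\|u'\|_K^2\le d^a,\qquad \|u'\|_2^2\le d^a/N_{3a+1}.
\]
Thus $\|u'\|_6^6\le d^{3a}/N_{3a+1}\to0$, and the condition holds with $\kappa=O(1)$.

Next let $h=\varphi_{2a}(U\,\cdot)$. It is a fixed combination of monomials in $z$, each a product of two monomials of degree at most $a$. These factors have bounded $L^2$ norm, and by \eqref{monomial} their squared kernel norms are $O(d^a)$. So $h$ has cost $O(1)$, uniformly in $U$. For a large enough constant $R$, Theorem~\ref{oracle}(b) and \eqref{gauss} give
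\begin{equation}\label{upper}
\E\|\bar f-f^*\|_2^2\le\tau_{2a}+o(1)+O\bigg(\sqrt{\frac{d^a\log(2n)}{n}}\bigg),
\end{equation}
conditionally on an event of probability at least $1-1/n$. The last term tends to zero.

SINH is a matrix optimizer on $2n$ inputs, so $\bar f$ also satisfies \eqref{lower}. Taking conditional expectations in \eqref{lower} and comparing with \eqref{upper} gives $\|\bar f-P_{\le2a}f^*\|_2=o_P(1)$. Both claims now follow from \eqref{gauss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{adamthm}]
Write $b_\omega g_\omega=\psi_\omega\chi_\omega$, where $(\psi,\chi)=(bg,1)$ for ADAM and $(\psi,\chi)=(b,g)$ for ADAM*. In both cases $v_t$ is a moving average of $\rho_i^2\psi_\omega(x_i)^2$. The bias corrections multiply by factors between $1$ and a constant. We write $|\cdot|_p$ for the $L^p$ norm over $\omega$.

We first bound the residuals. Since $v_t\ge(1-\beta_2)\beta_2^{t-i}\rho_i^2\psi_\omega(x_i)^2$ for each $i\le t$,
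\[
|m_t|\le C\sqrt{v_t}\sum_{i\le t}\big(\beta_1/\sqrt{\beta_2}\big)^{t-i}|\chi_\omega(x_i)| .
\]
So the update $u_t$ satisfies $|u_t|_2\le Cd^c$, and all predictions are bounded by $Cnd^c$. With probability tending to one, all labels are bounded by $nd$. On that event there is a fixed power $\Gamma$ of $d$ that bounds $n$, $1/\epsilon_0$, and every $|\alpha_t|$ and $|\rho_t|$.

Keep the numbers $\rho_t$ and $\alpha_t$ from the actual run. Define $m_t',v_t',u_t'$ by retaining only the last $w$ terms of each moving average. Then
\[
|m_t'|_4\le C\Gamma,\qquad |m_t-m_t'|_4\le C\Gamma\beta_1^w,\qquad \big|\sqrt{v_t}-\sqrt{v_t'}\big|_4\le|v_t-v_t'|_2^{1/2}\le C\Gamma\beta_2^{w/2},
\]
and consequently
\[
|u_t-u_t'|_2\le|\alpha_t|\bigg(\frac{|m_t-m_t'|_2}{\epsilon_0}+\frac{|m_t'|_4\,|\sqrt{v_t}-\sqrt{v_t'}|_4}{\epsilon_0^2}\bigg)\le C\Gamma^5\beta_2^{w/2}.
\]
Let $f'=\sum_tF_t$, where $F_t(x)=\E_\omega[b_\omega(x)g_\omega(x)u_t']$. Then $\|f-f'\|_\infty\le C\Gamma^6\beta_2^{w/2}$. This tends to zero for $w=\lceil C'\log d\rceil$ with $C'$ large.

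With the $\rho_i$ and $\alpha_i$ held fixed, $u_t'$ depends on $\omega$ only through the values of $b_\omega$ and $g_\omega$ at the last $w$ inputs. Since the law of these functions is invariant, $F_t$ is invariant under the orthogonal maps that fix those inputs. By Lemma~\ref{local}, $P_kf'$ lies in a space of dimension at most $nw^k$ that depends only on the inputs. For each fixed $k>a$ this dimension is $o(d^k)$. Lemma~\ref{count} with $j=a$ and \eqref{gauss} give the bound for $f'$, and hence for $f$.
\end{proof}

\subsection{Two blocks}

\begin{proof}[Proof of Theorem~\ref{stack}]
Let $p$ be the Hermite expansion of $\E[T(y)\mid z]$, truncated at degree $2a$. It is not constant, since $1\le k\le2a$. By Theorem~\ref{main}(b), $\|f_1-p(U\,\cdot)\|_2=o_P(1)$.

Approximate $\psi$ in Gaussian $L^1$ by a polynomial $q$. Repeated division by $p$ gives polynomials $q_j$ with
\[
q(z)=\sum_{j<\deg p}z^j\,q_j(p(z)).
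\]
Let $S(t)=\sin(\arctan t)$, which is bounded, injective and Lipschitz. Each $q_j(p(z))$ is a square integrable function of the bounded variable $S(p(z))$, so it is an $L^2$ limit of polynomials in that variable. By Cauchy--Schwarz, there are fixed polynomials $h_j$ such that $\sum_{j<2a}z^jh_j(S(p(z)))$ is within $\delta/2$ of $\psi$ in Gaussian $L^1$. Put
\[
h(x)=\sum_{j<2a}z^j\,h_j\big(S(f_1(x))\big),\qquad z=Ux .
\]
Each $h_j\circ S$ is Lipschitz. Another use of Cauchy--Schwarz gives $\|h-\psi(U\,\cdot)\|_1\le\delta/2+o_P(1)$, and so $\risk(h)\le\risk(\psi(U\,\cdot))+\delta/2+o_P(1)$.

Now condition on the first block. The second block's input $\bar x$ is a unit vector with a constant coordinate, so \eqref{monomial} applies to it. In terms of $\bar x$, the variable $z$ is a linear form of length $\sqrt{3d}$, and $S(f_1)=\sin\theta$ is a linear form of length $\sqrt3$. Split each monomial of $h$ into two factors, each containing $z$ at most $a$ times. The factors have bounded $L^2$ norm and squared kernel norm $O(d^a)$. So $h$ has cost $O(1)$, whatever $f_1$ is.

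For a large enough constant $R$, Theorem~\ref{oracle}(a) gives $\E\risk(\bar f_2)\le\risk(h)+3R\varepsilon$ with probability at least $1-1/n$. Since $\varepsilon\to0$, the theorem follows.
\end{proof}

\end{document}
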